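# Distribution Learning Beyond the Log Loss in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Musco and Waggoner showed that, under calibration, many local losses besides the log loss are statistically sound on very large domains. They asked whether these losses can be minimized efficiently. The robust ones are non-convex, and we observe that it is NP-hard to find a bigram model whose log log loss is even roughly optimal. We then show that the hardness disappears when the learner may output a richer model. Our result covers every loss that discounts surprising examples at most polynomially in their surprisal, including bounded losses. For an arbitrary target distribution, a polynomial-time algorithm matches the best $k$-gram model up to any inverse-polynomial additive error. The same holds for softmax models over arbitrary fixed features, under mild boundedness and min-entropy conditions. We also learn a single approximately calibrated model that is near-optimal for the log loss and, for all the other losses at once, is within a logarithmic number of nats of optimal. This logarithmic gap is unavoidable.

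## 1 Introduction

To fit a distribution $p$ over a huge domain, such as all strings of length $n$, one usually fixes a class of models and minimizes the log loss $\ln(1/q_x)$. For $k$-gram models this amounts to counting, and for softmax models it is a convex program. The drawback is that a few examples which the class cannot describe may determine the whole fit.

Haghtalab, Musco and Waggoner [9] proposed a family of alternatives, including the log log loss. They proved that on *calibrated* candidates these losses favor the truth and can be estimated from a number of samples polylogarithmic in the domain size. They left open the design of efficient learning algorithms, particularly under the calibration constraint. Their own trigram experiment used a reweighting heuristic.

**Motivating example.** Let $p$ put mass $0.9$ on $0^n$ and $0.1$ on $1^n$. Fit independent bits of bias $\theta$ under the loss $\ln\ln(e^2/q_x)$. Maximum likelihood picks $\theta=0.1$, with loss $\ln n-O(1)$, barely better than the uniform distribution. The choice $\theta=1/n$ has loss about $0.1\ln n$. A second basin near $\theta=1$ has loss about $0.9\ln n$. A bigram model can contain many such choices, and their interactions can encode Max-Cut.

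**Losses and models.** Write a local loss as $g(u)$, where $u=\ln(1/q_x)$ is the *surprisal*. The derivative $g'(u)$ is the weight an example receives in training. We call the loss *tame* if this weight is polynomially bounded and decays no faster than a fixed power of $u$. We compete with classes of table-based or log-linear next-token models. The learner may output any model that can be sampled and evaluated efficiently.

**Approach and results.** Our learner descends the non-convex loss directly. Its steps remove correlations among the prediction residuals at a bounded number of positions. For any competitor, we bound the log-likelihood ratio against the current model by a sum $Z$ of residuals, minus a penalty proportional to the sum $V$ of their squares. Non-convexity lets the competitor profit from fluctuations in $Z$. At a stationary point, however, $Z^2$ and $V$ have the same weighted average, and the penalty outweighs the profit. So every stationary point competes with the entire class.

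> **Main results (informal summary).**
> 1. For every tame loss and every target, one can match the best $k$-gram model to within $\epsilon$, in time polynomial in $n$, the table size and $1/\epsilon$.
> 2. The same holds for bounded log-linear models if the target has polylogarithmic min-entropy. Quasi-polynomial time suffices for every target.
> 3. In the same time, one can learn one approximately calibrated model that is within $\epsilon$ of optimal in log loss, and within logarithmically many nats under every tame loss.

| Loss, with $L=\ln(e^2/q_x)$ | Convex in $L$ | Matching the best $k$-gram model |
|---|---|---|
| $L$ and $L^2$ | yes | convex programming |
| $L^r$ for $0<r<1$ | no | polynomial time (Theorem 1) |
| $\ln L$ | no | polynomial time (Theorem 1), but NP-hard within the class |
| $-1/L$ | no | polynomial time (Theorem 1) |
| $\min(L,a)$, which is not tame | no | at least as hard as sparse parity with noise |

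*Table 1: The cost of minimizing some local losses.*

### 1.1 Related work

Robust replacements for the log loss include density power divergences [2], loss truncation [13] and tilted risk minimization [14]. They are usually optimized by local methods. We know of no earlier polynomial-time global guarantee, for arbitrary targets, for the non-convex losses in Table 1 over these model classes.

The closest computational results concern misspecified autoregressive linear models in Hellinger distance. Rohatgi et al. [15] give computational barriers to small approximation factors. Jiang et al. [12] show that the best dimension-uniform factor for efficient in-class learners is of order the square root of the sequence length. These multiplicative guarantees are incomparable to our additive ones. In classification, leaving the class is a known way around non-convexity, at a cost exponential in a Lipschitz parameter [16].

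We borrow several ideas.

- The algorithm is a form of functional gradient boosting [5]. Its stopping rule is a multicalibration-type condition [11]. Alvarez-Melis, Garg and Kalai [1] likewise turn failed tests into next-token improvements, for the log loss.
- Second-moment certificates are central to robust estimation [4]. Passing to the midpoint of two densities is a classical device [3].
- Serving many losses with one model is the goal of omniprediction [6], where losses are also expanded into hinge functions [7].
- Our calibration step starts from the bucketing procedure of [9, Appendix D]; see also [8]. We add a way to sample the buckets and a bound on the change in loss.

## 2 Preliminaries

The domain is $\Sigma^n$, of size $N$. A *model* is a distribution $q_x=\prod_t q(x_t\mid x_{<t})$, and $q(z)$ denotes the probability of a prefix $z$. We write $\ell(q;p)=\mathbb E_{x\sim p}\,\ell(q,x)$, and $\hat p$ for the empirical distribution of i.i.d. samples from $p$.

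Throughout, $\epsilon$ is the accuracy, $\delta$ is the failure probability, and $d$ is the dimension in the next definition. We fix $M\ge\max(2,n,|\Sigma|,d,1/\epsilon,1/\delta)$.

**Definition 1 (Model classes).**

- A *table class* is given by a map $c$ from prefixes to $\{1,\dots,d\}$. It contains all models in which $q(\cdot\mid z)$ depends only on $c(z)$.
- A *log-linear class* is given by features $\phi(z,y)\in[-1,1]^d$. It contains all models $q(y\mid z)\propto\exp\langle\theta,\phi(z,y)\rangle$ with $\|\theta\|_1\le M$ whose next-token probabilities are all at least $1/M$.

Table classes include product distributions, $k$-gram models and Bayesian networks with a known graph. Log-linear classes include a bounded softmax layer on a frozen network.

**Definition 2 (Tame loss).** Let $\kappa\ge1$ be an integer. The loss $\ell(q,x)=g(\ln(1/q_x))$ is *$\kappa$-tame* if $g(u)=g(0)+\int_0^u g'$, where
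$$0\le g'(u)\le (u+\kappa)^\kappa\qquad\text{and}\qquad (u+\kappa)^\kappa g'(u)\ \text{ is non-decreasing.}$$
We define $g(\infty)$ as a limit. We also apply $\ell$ to scaled-down models, such as $q/M$.

**Definition 3 (Approximate calibration [9]).** A distribution $q$ is *$\epsilon$-calibrated* if every level set $S=\{x:q_x=v\}$ has $q(S)\ge(1-\epsilon)p(S)$, and the level sets with $q(S)>(1+\epsilon)p(S)$ have total $q$-mass at most $\epsilon$.

Running times count samples, real arithmetic operations (including $\ln$ and $\exp$), and evaluations of $c$, $\phi$ and $g$. Constants in $O(\cdot)$ depend only on $\kappa$.

## 3 Three Obstacles to Efficient Learning

This section explains why our theorems leave the class, restrict the loss, and allow some slack for calibration.

### 3.1 Staying inside the class

**Proposition 1.** *Let $\ell(q,x)=\ln\ln(e^2/q_x)$, and let $p$ be uniform on a given list of strings over a given alphabet. It is NP-hard to find a bigram model whose loss is within $\frac1{100}\ln n$ of that of the best bigram model.*

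*Proof.* Take a graph with $m$ edges and no isolated vertices. Each vertex $i$ has three tokens $i,i_0,i_1$. For each edge $i<j$ and bit $b$, list the string $(i\,i_b)^m(j\,j_{1-b})^m$. Thus $n=4m$. A string is *consistent* with an assignment of bits to vertices if both its subscripts agree with the assignment. The number of consistent strings equals the size $k$ of the assignment's cut.

Given a bigram model, assign to $i$ the subscript of the likelier of $i_0,i_1$ after $i$. Each inconsistent string has surprisal at least $m\ln2$. So the loss is at least $(1-\frac k{2m})\ln m-1$.

Conversely, take an assignment $(b_i)$. Let the first token be uniform. Afterwards, follow the transitions $i\to i_{b_i}$ and $i_0,i_1\to i$ with probability $1-1/m$, and otherwise emit a uniform token. Consistent strings have surprisal $O(\ln m)$, and all strings have surprisal $O(m\ln m)$. So the loss is at most $(1-\frac k{2m})\ln m+O(\ln\ln m)$.

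A model as in the statement therefore yields a cut within $(0.02+o(1))m$ of the maximum, which is at least $m/2$. This is a $(0.96-o(1))$-approximation, and any constant ratio above $16/17$ is NP-hard [10]. ∎

### 3.2 Losses that saturate abruptly

**Proposition 2.** *Suppose a learner runs in time $\mathrm{poly}(n,1/\epsilon)$ and outputs efficiently evaluable distributions. Suppose that, for every $p$ and $a$, with probability $0.9$ it matches the best product distribution on $\{0,1\}^n$ to within $\epsilon$ under the loss $\min(\ln(1/q_x),a)$. Then one can distinguish in polynomial time the uniform distribution from all the distributions*
$$p^S_x=2^{-n}\big(1+\tfrac12(-1)^{\sum_{t\in S}x_t}\big),\qquad |S|=k:=\lfloor\log_2n\rfloor .$$

*Proof.* Take $a=1+(n-k)\ln2$. Then $a-\ell(q,x)\le 2^{n-k}q_x$. So under the uniform target, every distribution has loss at least $a-2^{-k}$. Under $p^S$, the uniform distribution on $\{x:x_S=0\}$ has loss $a-\frac32 2^{-k}$. Run the learner with $\epsilon=1/(4n)$ and estimate the loss of its output on fresh samples. ∎

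This is the sparse parity with noise problem, for which the known algorithms take time $n^{\Omega(k)}$ [17].

### 3.3 The price of calibration

**Example 1.** Let $g(u)=-1/(u+2)$ and $\epsilon=1/n$. Let $p$ output $0^n$ with probability $\rho=n^{-1/2}$, and a uniform binary string otherwise.

Any $\epsilon$-calibrated $\hat q$ gives $0^n$ probability $O(\rho)$, because a level set of value above $\rho$ has $p$-mass $O(\rho)$. At most $2^{n/2}$ strings have $\hat q_x\ge2^{-n/2}$, so
$$\ell(\hat q;p)\ge-\frac{\rho}{\frac12\ln n-O(1)}-O(1/n).$$
The point mass $q$ at $0^n$ is a product distribution, and $\ell(e^{-\Delta}q;p)\le-\rho/(\Delta+2)$. Hence $\ell(\hat q;p)\le\ell(e^{-\Delta}q;p)+\epsilon$ forces $\Delta\ge(\frac12-o(1))\ln n$.

## 4 Main Results

### 4.1 Minimizing a tame loss

**Theorem 1 (Efficient learning).** *For each $\kappa$ there are a constant $C$ and an algorithm with the following guarantee. Given a $\kappa$-tame loss, a class $\mathcal Q$ as in Definition 1, and samples from any $p$, with probability $1-\delta$ it outputs a model $\mu$ such that*
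$$\ell(\mu;p)\le\inf_{q\in\mathcal Q}\ell(q;p)+\epsilon .$$
*The time to learn, evaluate and sample $\mu$ is*

- *(a) $M^{O(1)}$ for table classes;*
- *(b) $M^{O(\log M)}$ for log-linear classes;*
- *(c) $M^{O(1)}$ for log-linear classes, under the promise that $\max_xp_x\le e^{-C\ln^2M}$.*

We work with a slightly larger family of losses, which has an offset $\sigma\in[\kappa,M]$:
$$0\le g'(u)\le(u+\kappa)^\kappa,\qquad (u+\sigma)^\kappa g'(u)\text{ is non-decreasing}.\tag{1}$$
Parts (a) and (b) use $\sigma=\kappa$. We may assume that $M$ exceeds any given constant depending on $\kappa$.

**Smoothing and rounding.** Put $W=M^{3\kappa}$ and $h=1/(8MW)$. Then $g'\le W$ on $[0,2M^2]$.

Replace $g(u)$ by $\frac1h\int_0^hg(u+r)\,dr$. On $[0,M^2]$ this raises $g$ by at most $\epsilon/8$, keeps $g'\le W$, and makes $g'$ Lipschitz with constant $W/h$. It preserves the monotonicity in (1), because $(u+\sigma)/(u+r+\sigma)$ is non-decreasing in $u$.

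Let $G_0=\lceil n|\Sigma|/h\rceil$ and $G=G_0+|\Sigma|$. In a table, replace each entry $v$ by $(\lfloor G_0v\rfloor+1)/G$, and add each row's leftover mass to any one of its entries. Every surprisal rises by at most $h$ and ends up below $M^2$. So the loss rises by at most $\epsilon/8$.

A *competitor* is such a rounded table, or any member of a log-linear class. Set
$$B=C_0\ln M,\quad \beta=e^{-B},\quad \Lambda=\begin{cases}32B&\text{(tables)}\\ 12B^2&\text{(log-linear)}\end{cases},\quad s=C_1\Lambda,\quad D=2\kappa+2,$$
where $C_0,C_1$ are large constants depending only on $\kappa$. We may assume $\beta\le1/G$ and $2\le B\le s\le M$.

Call a model *floored* if all its next-token probabilities are at least $\beta$. Competitors are floored, and floored models have surprisals at most $M^2$.

**Residuals.** A *residual* is a rule that takes a prefix $z$ and the vector $\mu(\cdot\mid z)$, and returns a function $\Sigma\to[-1,1]$ with mean zero under $\mu(\cdot\mid z)$. The next lemma, proved in Appendix A.1, contains everything else we need about the class.

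**Lemma 1.** *There is an explicit list of $M^{O(1)}$ efficiently computable residuals with the following property. Each competitor $q$ has a fixed linear combination $\xi$ of them, with coefficients of $\ell_1$ norm at most $4M^3$, such that for every floored $\mu$, prefix $z$ and token $y$,*
$$\ln\frac{q(y\mid z)}{\mu(y\mid z)}\le\xi(y)-\frac{\xi(y)^2}{\Lambda}\qquad\text{and}\qquad \xi(y)^2\le\Lambda\ln\frac1{\mu(y\mid z)}.\tag{2}$$

**The algorithm.** We maintain a floored model $\mu$, initially uniform. For a string $x$, let
$$\lambda_t=\sigma+\ln\frac1{\mu(x_{\le t})},\qquad w(x)=g'\Big(\ln\frac1{\mu_x}\Big),\qquad \langle F\rangle=\mathbb E_{x\sim\hat p}[w(x)F(x)].$$
A *move* at position $t$ is an alternative next-token rule $\nu(\cdot\mid x_{<t})$ with entries at least $\beta$. Its *gain* is
$$\Big\langle \frac{\nu(x_t\mid x_{<t})}{\mu(x_t\mid x_{<t})}-1\Big\rangle .$$
Let $\alpha=|\Sigma|\beta\le\frac12$. We use two kinds of moves.

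- *Prefix moves.* Choose a prefix $z$ of a sample, of length $t-1$, and a token $y_0$. Set $\nu(y\mid z)=(1-\alpha)\mathbf 1[y=y_0]+\beta$, and let $\nu=\mu$ at all other prefixes.
- *Correlation moves.* Choose positions $t_1<\dots<t_j=t$ with $1\le j\le D$, residuals $\varphi_1,\dots,\varphi_j$ from the list, a sign, and a cutoff $K$. The cutoffs are $2s,4s,8s,\dots$, up to the first that is at least $2M^2$. Put
$$\chi(x_{\le t})=\pm\prod_{i=1}^j\mathbf 1[s<\lambda_{t_i-1}\le K]\;\varphi_i(x_{t_i}),$$
where $\varphi_i$ is evaluated at the prefix $x_{<t_i}$. Set
$$\nu(y\mid x_{<t})=(1-\alpha)\,\mu(y\mid x_{<t})\big(1+\chi(x_{<t}y)\big)+\beta .$$
This is a distribution, because $|\chi|\le1$ and the last residual has mean zero.

Let $\gamma=\beta e^{-\max(s-\sigma,0)}$ and $\eta=\gamma\beta^2h/(6W)$. While some move has gain above $\gamma$, replace the rule at its position by $(1-\eta)\mu+\eta\nu$. The rules at other positions remain the same functions of the prefix.

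**Lemma 2.** *The algorithm stops within $(M/\gamma)^{O(1)}$ rounds, whatever the sample size. Each round takes time polynomial in $M/\gamma$ and the sample size. The output can be evaluated and sampled in time $(M/\gamma)^{O(1)}$.*

*Proof.* Let $\zeta=\nu(x_t\mid x_{<t})/\mu(x_t\mid x_{<t})-1$, so $|\zeta|\le1/\beta$ and $|\eta\zeta|\le\frac12$. A round lowers the surprisal of $x$ by $\ln(1+\eta\zeta)$. This is at least $\eta\zeta-\eta^2\zeta^2$, and at most $2\eta|\zeta|$ in absolute value. By smoothness, the empirical loss drops by at least
$$\eta\gamma-\frac{3W\eta^2}{h\beta^2}=\frac{\eta\gamma}2 .$$
The loss ranges over an interval of length $WM^2$, which bounds the number of rounds.

To evaluate $\mu$ at $x$, keep the $n\times|\Sigma|$ array of next-token probabilities along $x$ and replay the moves in order. Each move reads only $x$ and the current array. Row $t$ depends only on $x_{<t}$, so we can also sample token by token. Finally, there are $M^{O(1)}$ correlation moves and $n|\Sigma|$ prefix moves per sample, so all gains can be computed directly. ∎

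**Analysis of the final model.** Fix a competitor $q$ and a string $x$. Let $\xi_t$ be the function from Lemma 1, evaluated at prefix $x_{<t}$ and token $x_t$. Let $T$ be the number of positions $t\in\{1,\dots,n\}$ with $\lambda_{t-1}\le s$. Since $\lambda_t$ is non-decreasing, these are the first $T$ positions. Prefix moves will handle them, and correlation moves will handle the rest. Define
$$\lambda=\lambda_n,\qquad H=\ln\frac{q(x_{\le T})}{\mu(x_{\le T})},\qquad Z=\sum_{t>T}\xi_t,\qquad V=\sum_{t>T}\xi_t^2 .$$
Summing (2) gives
$$\ln\frac{q_x}{\mu_x}\le H+Z-\frac V\Lambda,\qquad V\le\Lambda\lambda.\tag{3}$$

A robust loss forgives a competitor for failing badly on some strings, so a very large penalty $V/\Lambda$ would not be charged in full. The second bound in (3) rules this out: the penalty is at most $\lambda$, and on that scale a tame weight falls by only a constant factor. The following inequality, proved in Appendix A.2, makes this precise.

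**Lemma 3.** *Let $b=\kappa2^{\kappa+3}$ and $\Xi=\mathbf 1[Z>\lambda/8]\cdot2\lambda(2\lambda/s)^\kappa$. For every $x$,*
$$\ell(\mu,x)-\ell(q,x)\le w(x)\Big(e^H-1+Z+\frac{bZ^2}s+\Xi-\frac V{b\Lambda}\Big).$$

**Proposition 3 (Stationary points are globally competitive).** *When the algorithm stops, $\ell(\mu;\hat p)\le\ell(q;\hat p)+\epsilon/8$ for every competitor $q$.*

*Proof.* Put $\epsilon_0=4MW(4M^4)^D\beta$. We average the terms of Lemma 3 in turn. The hidden constants below do not depend on $C_0$ or $C_1$.

*The term $e^H-1$.* By telescoping,
$$e^H-1=\sum_{t\le T}\frac{q(x_{<t})}{\mu(x_{<t})}\Big(\frac{q(x_t\mid x_{<t})}{\mu(x_t\mid x_{<t})}-1\Big).$$
A prefix $z$ of $x$ of length below $n$ appears here exactly when $\mu(z)\ge e^{\sigma-s}$. Since $q$ is floored, $q(\cdot\mid z)$ is a convex combination of the prefix moves at $z$, and each has gain at most $\gamma$. Summing over the sample prefixes that appear,
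$$\langle e^H-1\rangle\le\gamma\sum_z\frac{q(z)}{\mu(z)}\le\gamma ne^{s-\sigma}\le\epsilon_0 .$$

*The terms $Z$ and $Z^2$.* A correlation move satisfies $\nu/\mu-1\ge(1-\alpha)\chi-\alpha$. Both signs are available, so
$$|\langle\chi\rangle|\le2(\gamma+\alpha W)\le4MW\beta .$$
Let $\xi^K_t=\mathbf 1[s<\lambda_{t-1}\le K]\,\xi_t$. Let $e^K_j$ be the $j$-th elementary symmetric polynomial of $\xi^K_1,\dots,\xi^K_n$. It is a linear combination of the functions $\chi$, with coefficients of $\ell_1$ norm at most $(4M^4)^j$. Hence
$$|\langle e^K_j\rangle|\le\epsilon_0\qquad(1\le j\le D).\tag{4}$$
For the largest cutoff, $Z=e^K_1$ and $Z^2=V+2e^K_2$. So $\langle Z\rangle\le\epsilon_0$ and $\langle Z^2\rangle\le\langle V\rangle+2\epsilon_0$.

*The term $\Xi$.* Let $Z_K=\sum_t\xi^K_t$ and $V_K=\sum_t(\xi^K_t)^2$. Then $V_K\le V$, and (2) gives $V_K\le\Lambda(K+B)\le2\Lambda K$.

By Newton's identities, $D!\,e^K_D-Z_K^D$ is a fixed combination of products of power sums. Each product has total degree $D$ and at most $D-2$ factors $Z_K$. For $i\ge2$, the $i$-th power sum is at most $V_K^{i/2}$ in absolute value. Young's inequality thus gives $|D!\,e^K_D-Z_K^D|\le\frac12Z_K^D+O(V_K^{\kappa+1})$. With (4), we obtain
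$$\langle Z_K^D\rangle=O\big(\epsilon_0+(\Lambda K)^\kappa\langle V\rangle\big).$$

If $\Xi\ne0$, then $T<n$ and so $\lambda>s$. The cutoff with $K/2<\lambda\le K$ then has $Z_K=Z>K/16$. Since $D$ is even,
$$\Xi\le\sum_K2K\Big(\frac{2K}s\Big)^\kappa\Big(\frac{16Z_K}K\Big)^D=O\Big(\sum_K\frac{Z_K^D}{K(sK)^\kappa}\Big).$$
Using $\Lambda\le s$ and $\sum_K1/K\le1/s$, we get $\langle\Xi\rangle=O(\epsilon_0+\langle V\rangle/s)$.

*Conclusion.* Lemma 3 now yields
$$\ell(\mu;\hat p)-\ell(q;\hat p)\le O(\epsilon_0)+\Big(\frac{O(1)}{C_1\Lambda}-\frac1{b\Lambda}\Big)\langle V\rangle .$$
The bracket is negative for large $C_1$. The first term is at most $\epsilon/8$ for large $C_0$. ∎

*Proof of Theorem 1.* The output is determined by its list of moves, and each move can be named with $M^{O(1)}$ bits. By Lemma 2, the output lies in a fixed set of $\exp((M/\gamma)^{O(1)})$ floored models.

Add to this set one competitor whose unsmoothed loss is within $\epsilon/4$ of the infimum. By Hoeffding's inequality and a union bound, $(M/\gamma)^{O(1)}$ samples estimate all these smoothed losses to within $\epsilon/8$, with probability $1-\delta$. The choice of competitor, the smoothing, two estimation errors and Proposition 3 cost at most $3\epsilon/4$ in total.

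With $\sigma=\kappa$, we have $1/\gamma=M^{O(1)}$ for tables and $1/\gamma=M^{O(\log M)}$ for log-linear classes. This proves (a) and (b).

For (c), use the parameters belonging to the exponent $2\kappa$, and take $\sigma=s=O(\ln^2M)$. Then $\gamma=\beta$. Run the algorithm on $\tilde g(u)=g(\max(u,\sigma))$. This loss satisfies (1) with exponent $2\kappa$, because $(u+\sigma)^{2\kappa}/(u+\kappa)^\kappa$ is non-decreasing for $u\ge\sigma$.

We have $0\le\tilde g-g\le W\sigma$, and for any one model the two losses differ on at most $e^\sigma$ strings. If $\max_xp_x\le e^{-2\sigma}$, their expectations differ by at most $W\sigma e^{-\sigma}\le\epsilon/8$. ∎

### 4.2 One calibrated model for all tame losses

**Theorem 2 (Calibrated learning).** *In each case of Theorem 1, possibly with a larger $C$, there is an algorithm with a time bound of the same form that is given no loss function. With probability $1-\delta$ it outputs an $\epsilon$-calibrated distribution $\hat q$ such that, for every $q\in\mathcal Q$,*

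1. *the log loss of $\hat q$ exceeds that of $q$ by at most $\epsilon$;*
2. *$\ell(\hat q;p)\le\ell(q/M^{C};p)+\epsilon$ for all $\kappa$-tame losses simultaneously.*

*Within this time bound, in expectation, $\hat q$ can be sampled exactly and evaluated to a factor $1\pm\epsilon$ with high probability.*

The second guarantee handicaps the competitor by $C\ln M$ nats over the whole string. By Example 1, this is optimal up to the constant.

The proof uses the following lemma, proved in Appendix B.

**Lemma 4.** *Let $0<\tau\le\frac1{10}$ and $I=1+\lfloor\tau^{-1}\ln(N/\tau)\rfloor$. Suppose we can compute the prefix probabilities of a model $\mu$ with $\mu_x\ge\tau/N$ for all $x$. Using $\mathrm{poly}(n,|\Sigma|,1/\tau)$ samples, operations and such evaluations, we can build a distribution $\hat q$ and a set $J$ such that, with probability $1-2\tau$:*

- *(i) every level set $S$ of $\hat q$ has $\hat q(S)\ge(1-\tau)p(S)$;*
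- *(ii) $p(J)\le\tau$, $\ \hat q_x\ge\frac{\tau}{4I}\mu_x$ for $x\notin J$, and $\hat q_x\ge\frac\tau{2IN}$ for all $x$;*
- *(iii) the log loss of $\hat q$ exceeds that of $\mu$ by at most $3\tau+\tau\ln(N/\tau)$.*

*Moreover, $\hat q$ can be sampled and approximately evaluated at polynomial cost.*

*Proof of Theorem 2.* For $a\ge0$, define the hinge loss
$$g_a(u)=\int_a^{\max(u,a)}(v+\kappa)^{-\kappa}\,dv .$$
It lies in $[0,u]$ and is $1$-Lipschitz in $a$. If $g$ is $\kappa$-tame, then $(u+\kappa)^\kappa g'(u)=\omega([0,u])$ almost everywhere, for some nonnegative measure $\omega$. By Fubini's theorem,
$$g=g(0)+\int g_a\,d\omega(a),\qquad\omega([0,M^2])\le W^2.\tag{5}$$

Let $\tau=M^{-6\kappa-4}$, and let $\mathcal A$ be the set of multiples of $\tau$ in $[0,M^2]$. Put $\Delta=\ln(4I|\mathcal A|/\tau^2)=O(\ln M)$.

For each $a\in\mathcal A$, the loss $u\mapsto g_a(u+\Delta)$ is $\kappa$-tame. Let $\mu^a$ be the model that Theorem 1 gives for it, and let $\mu^{\log}$ be the model for the log loss. Use accuracy $\tau$ and failure probability $\tau/(|\mathcal A|+1)$ in each run. Apply Lemma 4 to
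$$\mu_x=(1-2\tau)\mu^{\log}_x+\frac\tau N+\frac\tau{|\mathcal A|}\sum_{a\in\mathcal A}\mu^a_x .$$
All steps succeed with probability at least $1-3\tau\ge1-\delta$.

*Calibration.* By (i), the total deficit $\sum_S(p(S)-\hat q(S))_+$ over level sets is at most $\tau$. The total excess equals the total deficit. A level set with $\hat q(S)>(1+\epsilon)p(S)$ has excess at least $\epsilon\hat q(S)/2$. So these sets have total $\hat q$-mass at most $2\tau/\epsilon\le\epsilon$.

*The log loss.* The first guarantee follows from (iii) and $\mu\ge(1-2\tau)\mu^{\log}$.

*Tame losses.* Let $\hat u$, $u^a$ and $u$ be the surprisals of $x\sim p$ under $\hat q$, $\mu^a$ and $q$. By (ii), $\hat u\le M^2$ always, and $\hat u\le u^a+\Delta$ outside $J$. So for $a\in\mathcal A$,
$$\mathbb E\,g_a(\hat u)\le\mathbb E\,g_a(u^a+\Delta)+\tau M^2\le\mathbb E\,g_a(u+\Delta)+\tau M^2+\tau .$$
By Lipschitz continuity in $a$, we get $\mathbb E\,g_a(\hat u)\le\mathbb E\,g_a(u+\Delta)+2\tau M^2$ for all $a\in[0,M^2]$. For $a>M^2$ we have $g_a(\hat u)=0$, so no error term is needed. Integrating as in (5) leaves an error of at most $2\tau M^2W^2\le\epsilon$. ∎

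### 4.3 Application to specific losses

Put $L=\ln(e^2/q_x)=u+2$. The losses $L$, $L^r$ with $0<r<1$, $\ln L$ and $L^2$ have weights $1$, $rL^{r-1}$, $1/L$ and $2L$. All are $2$-tame.

These are the four losses of [9, Table 1], with the shift that [9] applies to the last one now applied to each. The log log loss needs some shift before it can be minimized without constraints, since $\ln\ln(1/q_x)=-\infty$ at a point mass.

The bounded loss $-1/L$ is also $2$-tame. More generally, $-(u+\kappa)^{1-\kappa}$ is $\kappa$-tame for every $\kappa\ge2$. Theorems 1 and 2 apply to all of these losses, and in particular to the trigram problem that motivated [9].

## 5 Discussion

For the model classes studied here, convexity is needed only if the learner must stay inside the class: once it may leave, every tame loss can be minimized efficiently. The extra structure required is the ability to adjust a prediction using the residuals seen earlier in the same string. Our exponents are large, and we make no claim that the algorithm is practical as written.

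Three questions remain.

1. Example 1 uses an uncalibrated competitor. We do not know whether the slack in Theorem 2 can be removed against calibrated competitors only.
2. We do not know whether the min-entropy promise in Theorem 1(c) is needed for polynomial time.
3. Polynomially decaying weights are tractable, while an abrupt cutoff appears to be hard. The exact boundary between the two is open.

## A Additional Proofs for Efficient Learning

We use two elementary inequalities, valid for all real $v$:
$$e^v-1-v\ge\frac{v^2}{2+|v|},\qquad\ln\cosh v\ge\frac{v^2}{2+2|v|}.\tag{6}$$
The first is clear for $v\ge0$. For $v<0$ it is equivalent to $\tanh(|v|/2)\le|v|/2$. The second follows by integrating $\tanh r\ge r/(1+r)$ over $0\le r\le|v|$.

### A.1 Proof of Lemma 1

Fix the prefix $z$ and drop it from the notation. Expectations are over a token drawn from $\mu$. Let $\rho=\ln(q/\mu)$, so $|\rho|\le B$. For the token $y$, put $l=\ln(1/\mu(y))\le B$ and $r=1-\mu(y)\le\min(1,l)$.

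**Tables.** For each context $j$, token $y_0$ and value $v\in\{1/G,2/G,\dots,1\}$, consider
$$y\mapsto\mathbf 1[c(z)=j,\ y=y_0]\cdot\frac1{2B}\ln\frac{v+\mu(y)}{2\mu(y)} .$$
This function is bounded by $\frac12$ in absolute value. The residuals are the centered versions of these functions. Define
$$Y=2\ln\frac{q+\mu}{2\mu}=\rho+2\ln\cosh\frac\rho2,\qquad k=-\mathbb E\,Y,\qquad\xi=Y+k .$$
Then $\xi$ is $4B$ times a sum of $d|\Sigma|$ residuals, and $4Bd|\Sigma|\le4M^3$. Also $|Y|\le2|\rho|$ and $Y\ge-2$. Hence $k\le2$, and $k\ge0$ by Jensen's inequality.

By (6), $\xi-\rho\ge k+\rho^2/(4B)$. Therefore
$$\xi^2\le8\rho^2+4k\le32B(\xi-\rho),$$
which is the first bound in (2).

For the second, write $\xi(y)=\sum_{y'\ne y}\mu(y')(Y(y)-Y(y'))$. Since $Y(y)\le2l$, we get $\xi(y)\le r(2l+2)\le4l$. Jensen's inequality gives
$$\sum_{y'\ne y}\mu(y')Y(y')\le2r\ln(1/r)\le2\sqrt r,$$
so $-\xi(y)\le2r+2\sqrt r\le4\sqrt l$. Thus $\xi(y)^2\le16\max(l^2,l)\le16Bl$.

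**Log-linear models.** Put $\psi_0=(\ln\mu-\mathbb E\ln\mu)/(2B)$ and $\psi_i=(\phi_i-\mathbb E\phi_i)/4$ for $1\le i\le d$. All are bounded by $\frac12$ in absolute value. The residuals are the $\psi_i$ and the centered products $\psi_i\psi_j-\mathbb E[\psi_i\psi_j]$.

The softmax normalizer cancels on centering, so
$$\bar\rho:=\rho-\mathbb E\rho=4\sum_{i\ge1}\theta_i\psi_i-2B\psi_0 .$$
Let $v=\mathbb E\bar\rho^2$, and define
$$\xi=\bar\rho+\frac{\bar\rho^2-v}{4B}.$$
Its coefficients have $\ell_1$ norm at most $6M+(6M)^2/8\le4M^3$.

Since $|\bar\rho|\le2B$ and $v\le B^2$, we have $|\xi|\le\frac32|\bar\rho|+\frac14\sqrt v$. Hence $\xi^2\le3(\bar\rho^2+v)$.

By (6), $-\mathbb E\rho=\mathbb E[e^\rho-1-\rho]\ge v/(2B)$. So
$$\xi-\rho\ge\frac{\bar\rho^2+v}{4B}\ge\frac{\xi^2}{12B},$$
which gives the first bound in (2). For the second,
$$\bar\rho(y)^2+v=\sum_{y'}\mu(y')(\rho(y)-\rho(y'))^2\le4B^2r,$$
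so $\xi(y)^2\le12B^2l$. ∎

### A.2 Proof of Lemma 3

Let $R=\ln(q_x/\mu_x)$. Both $\lambda$ and $\lambda-R=\sigma+\ln(1/q_x)$ lie in $[\kappa,2M^2]$. By the monotonicity in (1), $g'(v-\sigma)\le w(x)(\lambda/v)^\kappa$ for $v\le\lambda$, and the reverse inequality holds for $v\ge\lambda$. So for either sign of $R$,
$$\ell(\mu,x)-\ell(q,x)\le w(x)\Psi(R),\qquad\Psi(R):=\int_{\lambda-R}^{\lambda}\Big(\frac\lambda v\Big)^\kappa dv .$$
It remains to show that
$$\Psi(R)\le e^H-1+Z+\frac{bZ^2}s+\Xi-\frac V{b\Lambda}.\tag{7}$$
For large $C_1$ we have $s\ge4b$ and $e^{s/8}\ge4(2M^2)^{\kappa+1}$.

**Case 1: $T=n$.** Here $R=H$ and $Z=V=\Xi=0$. Since $v,\lambda\ge\kappa$, the number $\kappa\ln(\lambda/v)$ lies between $0$ and $\lambda-v$. Hence $\Psi(R)\le e^R-1$.

In the remaining cases $T<n$, so $\lambda\ge\lambda_T>s$.

**Case 2: $H\ge s/8$.** We have $\Psi(R)\le\lambda^{\kappa+1}$ and $Z+bZ^2/s\ge-\lambda$. By (3), $V/(b\Lambda)\le\lambda$. So (7) follows from $e^H\ge4\lambda^{\kappa+1}$.

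**Case 3: $H<s/8$.** Put $H'=\max(H,-2)$, $X=H'+Z$ and $A=2V/(b\Lambda)$. By (3),
$$R\le X-A,\qquad A\le2\lambda/b\le\lambda/8 .$$
We claim that
$$\Psi(R)\le X+\frac{bX^2}{2\lambda}+\Xi-\frac A2.\tag{8}$$

- Suppose $|X|\le\lambda/4$. The function $\Psi$ is increasing, with $\Psi(0)=0$ and $\Psi'(0)=1$. On $[-\lambda/2,\lambda/2]$ it has $\Psi''\le b/(4\lambda)$. Hence
$$\Psi(R)\le\Psi(X-A)\le X-A+\frac{b(X^2+A^2)}{4\lambda}\le X+\frac{bX^2}{4\lambda}-\frac A2 .$$
- Suppose $X<-\lambda/4$. Then $\Psi(R)\le0$. Since $b\ge16$, the right side of (8) is at least $|X|-A/2\ge0$.
- Suppose $X>\lambda/4$. Then $Z>\lambda/8$. Also $\lambda-R\ge\sigma+\ln(1/q(x_{\le T}))=\lambda_T-H\ge s/2$. Hence $\Psi(R)\le\lambda(2\lambda/s)^\kappa\le\Xi-A/2$.

This proves (8). Finally,
$$\frac{bX^2}{2\lambda}\le\frac{b(H'^2+Z^2)}s\le\frac{H'^2}4+\frac{bZ^2}s,\qquad H'+\frac{H'^2}4\le e^H-1 .$$
The last inequality follows from (6) when $H\ge-2$, and its left side equals $-1$ when $H<-2$. Substituting into (8) gives (7). ∎

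## B Additional Proofs for Calibrated Learning

### B.1 Proof of Lemma 4

We group strings into buckets by their probability under $\mu$, and give each bucket its estimated mass under $p$. A bucket may have large $p$-mass and exponentially small $\mu$-mass, which would make it hard to sample. We therefore pad the buckets with a few known strings.

**Construction.** Let $v_i=e^{-i\tau}$. Each $x$ has a unique level $i\in\{0,\dots,I-1\}$ with $v_{i+1}<\mu_x\le v_i$. For these levels, $v_i\ge\tau/N$.

Arrange $\Sigma^n$ in cyclic lexicographic order. Starting at a uniformly random string, mark off consecutive disjoint intervals $J_i$ of lengths $\lfloor\tau^3/(Iv_i)\rfloor$. Their union $J$ has at most $\tau^2N$ elements. So $\mathbb E\,p(J)\le\tau^2$, and $p(J)\le\tau$ with probability at least $1-\tau$.

Let the cell $S_i$ consist of $J_i$ and the strings of level $i$ outside $J$. Discard empty cells. Then
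$$\sum_i|S_i|v_i\le e^\tau+\tau^3\le e^{2\tau}\le2.\tag{9}$$
Draw enough samples that, with probability $1-\tau$, we have $|\hat p(S_i)-p(S_i)|\le\tau/I$ for all $i$. Let $\hat q$ be uniform on each cell, with $\hat q(S_i)$ proportional to $\hat p(S_i)+\tau/I$. The normalizing constant is at most $1+\tau$.

**Guarantees.** Each cell has $\hat q(S_i)\ge p(S_i)/(1+\tau)$. Level sets of $\hat q$ are unions of cells, which gives (i).

Each cell also has $\hat q(S_i)\ge\tau/(2I)$ and, by (9), $|S_i|\le\min(N,2/v_i)$. This gives (ii).

For (iii), write
$$\mathbb E_{x\sim p}\ln\frac1{\hat q_x}\le\tau+\sum_ip(S_i)\ln\frac{|S_i|v_i}{p(S_i)}+\sum_ip(S_i)\ln\frac1{v_i}.$$
The first sum is at most $2\tau$, by Jensen's inequality and (9). The second is at most the log loss of $\mu$ plus $p(J)\ln(N/\tau)$.

**Sampling and evaluation.** Cell membership is computed from $\mu_x$ and the interval endpoints.

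If $J_i$ is empty, then $v_i>\tau^3/I$, so every member of $S_i$ has $\mu_x\ge\tau^3/(2I)$. We list the cell by searching the prefixes of at least this probability. This also identifies the empty cells.

Otherwise $|J_i|v_i\ge\tau^3/(2I)$. Let $\pi$ be the average of $\mu$ and the uniform distribution on $J_i$, so that $\pi_x\ge v_i/4$ on $S_i$. Draw $x\sim\pi$ and accept it with probability $\mathbf 1[x\in S_i]\,v_i/(4\pi_x)$. An accepted string is uniform on $S_i$, and the acceptance rate is $|S_i|v_i/4\ge\tau^3/(8I)$. Estimating this rate gives $|S_i|$, and hence $\hat q_x$, to any inverse-polynomial relative error. ∎
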